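\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}_{\rho,\delta}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{On the Number of Disturbances Needed to Locate the Barrier of the Robust Admissible Set in Input-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider state constrained systems that are affine in the control and the disturbance, with compact convex input sets, and their \emph{robust admissible set} for open-loop controls. Ru{\ss}wurm, L\'evine and Streif describe the \emph{barrier} of this set by means of one worst-case disturbance per point. We ask how many disturbance signals are needed to certify that a state is not admissible, in the sense that every control fails against one of them. If a constraint violation of size $\ee$ is unavoidable on a fixed finite horizon, then $\exp(O(1/\ee))$ signals suffice, and $\exp(O(1/\sqrt{\ee}))$ suffice when the control vector fields commute. Both orders are attained. Our main result is a $\CC^2$-open set of five-dimensional systems, with two controls and one disturbance, for which the number is $\exp(\Theta(1/\ee))$ at every non-admissible state near a piece of the barrier, $\ee$ being the distance to the admissible set. On that piece the worst-case disturbance is unique and satisfies the Hamiltonian saddle-point condition, yet no finite family of disturbances makes the barrier semi-permeable. In two explicit three-dimensional examples the lower bounds also hold for feedback strategies.
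\end{abstract}

\section{Introduction}

This paper concerns nonlinear control systems with bounded disturbances and with constraints on the state and the input. Their \emph{robust admissible set} $\RA$, as defined by Ru{\ss}wurm, L\'evine and Streif \cite{RLS}, consists of the states from which one open-loop control respects the constraints forever, for all disturbances. The part of $\partial\RA$ inside the constraint set is the \emph{barrier}.

The approach of \cite{RLS} reduces the set of all disturbances to a single one. Corollary~1 of \cite{RLS} states that, at each point of the barrier, one disturbance prevents every control from steering the state into the interior of $\RA$. The proof of Proposition~3(ii) there uses one disturbance that defeats every control from a given state outside $\RA$. We determine how far such a reduction can go: \emph{how many disturbances are needed to defeat every control from a state at distance $\ee$ from $\RA$?}

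\subsection{Introductory Example: A Disturbed Nonholonomic Integrator}

Consider the system
\begin{equation}\label{eq:ex1}
\dot x=u_1,\qquad \dot s=1,\qquad \dot z=x(u_2+d)-s,\qquad |u_1|,|u_2|,|d|\le 1,
\end{equation}
with the constraint $z\le0$ and an initial state with $s<0$. The quantity $\eta\triangleq z+s^2/2$ satisfies $\dot\eta=x(u_2+d)$. The control $u=(0,-\sign x)$ prevents $\eta$ from increasing, and the disturbance $d=-u_2$ keeps it constant. Since $z\le\eta$, with equality at $s=0$, the barrier in $\{s<0\}$ is the parabolic cylinder $\eta=0$. The Hamiltonian $x(u_2+d)$ has a saddle point of value $0$ at each of its points, as \cite[Theorem~1]{RLS} predicts.

However, the disturbance $d=-u_2$ depends on the control. We show in Section~\ref{sec:example} that, at height $\ee$ above this barrier, a list of disturbances fixed in advance may need $\exp(c/\ee)$ entries to defeat every control.

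\subsection{A Short History of the Problem}

Barriers and semi-permeable surfaces are due to Isaacs \cite{Isaacs}. De Don\'a and L\'evine \cite{DL} used them to describe admissible sets without disturbances. It is classical in differential games that one open-loop disturbance can be weaker than a disturbance that reacts to the control \cite{KS}. The mere failure of the reduction to one signal is therefore not our subject. Our subject is the number of signals that repairs it.

For convex programs with finitely many decision variables, Helly's theorem bounds the number of relevant scenarios in terms of the dimension \cite{Levin,CC}. Without convexity, Assif, Chatterjee and Banavar \cite{ACB} bound the number of random scenarios by means of covering numbers and a tail probability, and illustrate the poor behavior of sampling in high dimension. Adaptive scenario generation goes back to Blankenship and Falk \cite{BF}. Its convergence for discrete-time robust optimal control is treated by Zagorowska et al.\ \cite{ZFOK}.

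In continuous time, Vinter \cite{Vinter} proves a minimax maximum principle with a measure on the uncertainty set. Scagliotti \cite{Scagliotti} proves qualitative convergence of finite approximations for control-affine ensembles. Liu et al.\ \cite{LTSM} give lower bounds for estimating reachable sets from independent samples; in fixed dimension these are polynomial in the inverse accuracy. We know of no earlier bounds of matching order for a fixed nonlinear system in continuous time when the disturbances are chosen in the best possible way.

Our tools are classical: the entropy of Lipschitz functions \cite{KT}, Goh's transformation \cite{Goh}, Hoeffding's inequality \cite{Hoeffding} and Danskin's argument \cite{Danskin}. The use of a net of mesh $\sqrt\ee$ to reach accuracy $\ee$ is familiar from convex approximation \cite{Dudley}.

\subsection{Contributions and Outline}

Let $\kappa(y)$ be the least number of disturbances that together defeat every open-loop control from $y$. For input-affine systems with $\CC^2$ data of linear growth and compact convex input sets, we prove the following.
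\begin{itemize}
\item If a violation of size $\ee$ is unavoidable on a fixed finite horizon, then $\log\kappa(y)\le C/\ee$. If the control vector fields commute, then $\log\kappa(y)\le C/\sqrt\ee$ (Theorem~\ref{th:upper}).
\item There is a nonempty $\CC^2$-open set of systems in $\R^5$ for which $\log\kappa(y)$ is of exact order $1/\dist(y,\RA)$ near a piece of the barrier (Theorem~\ref{th:main}). The lower bound has a counterpart for random disturbances of arbitrary law. These systems satisfy the assumptions of \cite[Corollary~1]{RLS} and violate its conclusion, even if one disturbance is replaced by any finite number. No genericity assumption within the input-affine class can therefore restore that statement.
\item Both orders are attained by explicit systems in $\R^3$, the second with a single control. For these two systems the barrier and the lower bounds are unchanged if feedback is allowed (Proposition~\ref{prop:examples} and Remark~\ref{rem:feedback}).
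\end{itemize}

Section~\ref{sec:setting} gives the assumptions and definitions. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the open set. Section~\ref{sec:example} treats the explicit examples and Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the appendices.

\subsection{Notation}
\begin{itemize}
\item The Lie bracket is $[X,Y]\triangleq DY\,X-DX\,Y$. Adjoints are row vectors. We set $\sign 0\triangleq1$.
\item The input $u\Join_T u'$ equals $u$ before time $T$ and $u'$ afterwards.
\item For a function $v$ on $[0,T]$, we set $\|v\|_*\triangleq\max_{t\le T}\|\int_0^t v\|$.
\item The letters $c$ and $C$ denote positive constants, which may change from one statement to the next.
\end{itemize}

\section{The Robust Admissible Set and Its Certificates}\label{sec:setting}

We consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d)\triangleq f_0(x)+\sum_{i=1}^m u_if_i(x)+\sum_{j=1}^w d_jf_{m+j}(x),\qquad x\in\R^n,
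\end{equation}
with constraint set $\G\triangleq\{\max_{l\le p} g_l\le0\}$. We write $\G_-\triangleq\{\max_l g_l<0\}$ and $\G_0\triangleq\G\setminus\G_-$. The sets $\U$ and $\D$ consist of the measurable functions on $[0,\infty)$ with values in $\UU\subset\R^m$ and $\DD\subset\R^w$. The integral curve from $y$ is denoted by $x^{(y,u,d)}$.

\medskip\noindent\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] The fields $f_0,\dots,f_{m+w}$ are $\CC^2$ and grow at most linearly. The functions $g_l$ are $\CC^2$.
\item[(A2)] The sets $\UU$ and $\DD$ are nonempty, compact and convex.
\end{enumerate}

In the weak-$*$ topology, $\U$ and $\D$ are compact and metrizable. As is standard for affine systems, $x^{(y,u,d)}$ and its fundamental matrix depend continuously on $(y,u,d)$, uniformly on bounded time intervals. Define
\[
J_T(y,u,d)\triangleq\sup_{0\le t\le T}\max_l g_l(x^{(y,u,d)}(t)),\qquad
V_T(y)\triangleq\min_{u\in\U}\sup_{d\in\D}J_T(y,u,d),
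\]
and write $J$ and $V$ when $t$ ranges over $[0,\infty)$. The minima exist by lower semi-continuity. The robust admissible set is $\RA=\{V\le0\}$, and the barrier is $\partial\RA\cap\G_-$.

\begin{definition}
A \emph{certificate} for $y\notin\RA$ is a set $S\subset\D$ such that, for every $u\in\U$, some $d\in S$ gives $J(y,u,d)>0$. The least cardinality of a certificate is denoted by $\kappa(y)$. We also set
\[
\beta(y)\triangleq\sup_\mu\,\inf_{u\in\U}\,\mu\{d\in\D\mid J(y,u,d)>0\},
\]
where $\mu$ ranges over the Borel probability measures on $\D$.
\end{definition}

The open sets $\{u\mid J(y,u,d)>0\}$ cover $\U$, so $\kappa(y)$ is finite. The number $\beta(y)$ is the best probability of a violation that a random disturbance can guarantee. The uniform measure on a certificate shows that
\begin{equation}\label{eq:betakappa}
1/\beta(y)\le\kappa(y).
\end{equation}
We shall bound $\kappa$ from above and $1/\beta$ from below.

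\section{Upper Bounds on the Size of a Certificate}\label{sec:upper}

\begin{theorem}\label{th:upper}
Assume (A1)--(A2), and let $K\subset\R^n$ be compact and $T<\infty$. There is a constant $C$ such that, for every $y\in K$ with $\ee\triangleq V_T(y)>0$:
\begin{enumerate}
\item[(i)] $\log\kappa(y)\le C/\ee$;
\item[(ii)] $\log\kappa(y)\le C/\sqrt\ee$, if $[f_i,f_j]=0$ for all $1\le i,j\le m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We restrict all inputs to $[0,T]$. The primitives of the controls are uniformly Lipschitz and vanish at $0$. By the entropy estimate for such functions \cite{KT}, for $0<r\le1$ the set $\U$ is covered by at most $\exp(C/r)$ balls of radius $r$ for $\|\cdot\|_*$, with centers in $\U$. Since $V_T$ is bounded on $K$, the radii chosen below can be taken at most $1$.

For $\omega=(d,\tau,l)\in\D\times[0,T]\times\{1,\dots,p\}$, let $H_\omega(u)\triangleq g_l(x^{(y,u,d)}(\tau))$. Every $u$ satisfies $\max_\omega H_\omega(u)\ge\ee$. By Lemma~\ref{lem:var} in Appendix~\ref{app:var}, the functions $H_\omega$ have a common Lipschitz constant $L$ for $\|\cdot\|_*$.

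To prove (i), take $r=c\ee$ with $Lr<\ee$. For each center $u^0$, choose $\omega$ with $H_\omega(u^0)\ge\ee$. Then $H_\omega>0$ on the whole ball, so the chosen disturbances form a certificate.

To prove (ii), fix a center $u^0$ and let $\tilde H_\omega$ be the first-order Taylor polynomial of $H_\omega$ at $u^0$. After increasing $L$, the commuting case of Lemma~\ref{lem:var} gives
\[
|H_\omega(u)-\tilde H_\omega(u)|\le L\|u-u^0\|_*^2\qquad\forall u\in\U .
\]
Take $r=c\sqrt\ee$ with $10Lr^2<\ee$. Let $\Pi$ be the averaging operator over $M$ equal subintervals of $[0,T]$. By (A2), $\Pi\U\subset\U$. We choose $M\le C/r^2$ such that $\|u-\Pi u\|_*\le r^2$ on $\U$. The set
\[
\mathcal B\triangleq\{u\in\Pi\U\mid\|u-u^0\|_*\le2r\}
\]
is compact and convex, of dimension at most $mM$. On it, $\sup_\omega\tilde H_\omega\ge\ee-4Lr^2>\ee/2$. Hence the compact convex sets $\mathcal B\cap\{\tilde H_\omega\le\ee/2\}$ have no common point. By Helly's theorem, some subfamily of at most $mM+1$ of them has no common point.

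If $u\in\U$ and $\|u-u^0\|_*\le r$, then $\Pi u\in\mathcal B$. One index $\omega$ of the subfamily therefore satisfies $\tilde H_\omega(\Pi u)>\ee/2$, and
\[
H_\omega(u)\ge H_\omega(\Pi u)-Lr^2\ge\tilde H_\omega(\Pi u)-5Lr^2>0 .
\]
Collecting the subfamilies of all centers, we obtain $\kappa(y)\le(mM+1)\exp(C/r)$, which proves (ii).
\end{proof}

\begin{remark}
Part (i) is a plain covering argument; the point of the next section is that it cannot be improved. Part (ii) places no condition on the disturbance fields. It covers all single-control systems satisfying (A1)--(A2), and mechanical systems whose controls are forces with gains that depend only on the position.
\end{remark}

\section{The Lower Bound on an Open Set of Systems}\label{sec:lower}

\subsection{Loops with Random Signs}

We start with a general mechanism. Fix a compact set $K$, a time $T$ and a function $\Psi$ of class $\CC^2$ near the states reachable from $K$ at time $T$. For $y\in K$, set $P(u,d)\triangleq\Psi(x^{(y,u,d)}(T))$. The \emph{adjoint} of $(u,d)$ is the solution of
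\begin{equation}\label{eq:adj}
\dot\lambda=-\lambda\,\frac{\partial f}{\partial x}(x^{(y,u,d)},u,d),\qquad\lambda(T)=D\Psi(x^{(y,u,d)}(T)).
\end{equation}
Let $e_1,e_2$ be the first two unit vectors of $\R^m$.

\begin{proposition}\label{prop:loops}
Assume (A1)--(A2) and $m\ge2$. Given an interval $I\subset[0,T]$ and $a,\gamma>0$, there are $c>0$ and $N_0$ with the following property. Let $y\in K$ and $\bar u\in\U$ be such that
\begin{enumerate}
\item[(a)] $\bar u(t)\pm ae_1$ and $\bar u(t)\pm ae_2$ belong to $\UU$ for almost all $t\in I$;
\item[(b)] for every $d\in\D$, the adjoint of $(\bar u,d)$ satisfies $\int_I\lambda\,[f_1,f_2](x^{(y,\bar u,d)})\,dt\le-\gamma$.
\end{enumerate}
Then, for every integer $N\ge N_0$ and every probability measure $\mu$ on $\D$, some $u\in\U$ satisfies
\[
\mu\{d\mid P(u,d)>P(\bar u,d)-c/N\}\le e^{-cN}.
\]
\end{proposition}

\begin{proof}
Divide $I$ into intervals $I_1,\dots,I_N$ of length $h=|I|/N$. For $\sigma\in\{-1,1\}^N$, let $v$ take the values $\sigma_kae_1$, $\sigma_kae_2$, $-\sigma_kae_1$, $-\sigma_kae_2$ on the four successive quarters of $I_k$, and let $v=0$ outside $I$. By (a), $u^\sigma\triangleq\bar u+v\in\U$. The primitive $W(t)=\int_0^tv$ is $O(h)$. It describes a square on each $I_k$ and vanishes outside $I$.

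Fix $d$, and let $\bar x$ and $x^\sigma$ be the integral curves of $(\bar u,d)$ and $(u^\sigma,d)$. The estimates below are uniform in $y,\bar u,d,\sigma$. By Lemma~\ref{lem:var}, $x^\sigma-\bar x=O(h)$. The function $\zeta\triangleq x^\sigma-\bar x-\sum_iW_if_i(x^\sigma)$ satisfies
\[
\dot\zeta=f(x^\sigma,\bar u,d)-f(\bar x,\bar u,d)-\sum_iW_i\,Df_i(x^\sigma)\Big(f(x^\sigma,\bar u,d)+\sum_jv_jf_j(x^\sigma)\Big).
\]
Expanding at $\bar x$ and using the adjoint of $(\bar u,d)$, we get
\begin{equation}\label{eq:loop}
\frac{d}{dt}(\lambda\zeta)=\sum_iW_i\,\lambda[f_i,f]-\sum_{i,j}W_iv_j\,\lambda\,Df_i\,f_j+O(h^2),
\end{equation}
with all fields evaluated along $(\bar x,\bar u,d)$.

The integral over $I_k$ of the first sum is $\sigma_kb_k$, where $b_k=O(h^2)$ does not depend on $\sigma$. In the second sum, the coefficients $\lambda\,Df_i\,f_j$ are Lipschitz in $t$, and
\[
\int_{I_k}W_1v_2=-\int_{I_k}W_2v_1=\frac{a^2h^2}{16},\qquad\int_{I_k}W_iv_i=0 .
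\]
Freezing the coefficients on $I_k$ causes an error $O(h^3)$. Since $\zeta(0)=0$ and $\zeta(T)=x^\sigma(T)-\bar x(T)$, integration of \eqref{eq:loop} yields
\[
P(u^\sigma,d)-P(\bar u,d)=\sum_{k=1}^N\sigma_kb_k+\frac{a^2h}{16}\int_I\lambda[f_1,f_2]\,dt+O(h^2).
\]
By (b), the last two terms add up to at most $-2c_1/N$ for $N\ge N_0$, with $c_1>0$. For independent uniform signs, Hoeffding's inequality gives
\[
\Pr\Big(\sum_k\sigma_kb_k>\frac{c_1}{N}\Big)\le\exp\Big(-\frac{c_1^2}{2N^2\sum_kb_k^2}\Big)\le e^{-c_2N}.
\]
This holds for every $d$. We integrate with respect to $\mu$ and choose a $\sigma$ for which the measure of the exceptional set is at most its mean. The claim follows with $c=\min(c_1,c_2)$.
\end{proof}

\begin{remark}
Without disturbances, (a) and (b) show that $\bar u$ is not optimal; this is Goh's necessary condition \cite{Goh}. With disturbances $\bar u$ can be optimal, because each sign pattern can be punished by a disturbance that matches it. The difficulty is to show that an optimal control satisfying (a) survives every small perturbation of the system.
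\end{remark}

\subsection{The Model and Its Final Arc}

We take $x=(x_1,x_2,x_3,s,z)\in\R^5$, $\UU=[-1,1]^2$, $\DD=[-1,1]$ and a single constraint. For $\rho>0$, the \emph{model} is
\begin{equation}\label{eq:model}
\begin{gathered}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=d,\qquad\dot s=1,\qquad g(x)=z,\\
\dot z=sx_1(u_2+2d)+x_1^2+x_2^2-x_3^2+\rho(u_1+u_2+d)-\rho^{-3}s .
\end{gathered}
\end{equation}
To make the fields bounded, we replace $x_i$ and $s$ in the last equation by $\chi(x_i)$ and $\chi(s)$. Here $\chi$ is a fixed smooth nondecreasing function, equal to the identity on $[-3,3]$ and locally constant outside $[-4,4]$.

Let $\OO$ be the set of all $\CC^2$ data $(f_0,f_1,f_2,f_3,g)$ whose difference from the model is less than $\delta$ in the uniform $\CC^2$ norm on $\R^5$. We set
\begin{gather*}
T\triangleq1-\rho^2,\qquad u^*\triangleq(-1,-1),\qquad d^*\triangleq1,\\
Y\triangleq\{\max_i|x_i|<\delta,\ |s+1|<\delta\},\qquad
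Z\triangleq\{\max_i|x_i|<2,\ |s+\rho^2|<\rho^3\}.
\end{gather*}

In the rest of this section, $\rho$ is small and $\delta\le\delta(\rho)$, where the threshold $\delta(\rho)$ is decreased finitely many times. All statements concern an arbitrary system in $\OO$. The constants in $O(\cdot)$ do not depend on $\rho$. For fixed $\rho$, Gronwall's lemma shows that the integral curves on $[0,2]$, with their first two derivatives in the initial state, converge to those of the model as $\delta\to0$. The convergence is uniform in the inputs and the initial state.

We first replace the infinite horizon by a terminal cost.

\begin{lemma}\label{lem:final}
Let $\Psi(x)\triangleq J(x,u^*,d^*)$ for $x\in Z$.
\begin{enumerate}
\item[(i)] Every integral curve from $Y$ lies in $Z$ at time $T$, and $g$ increases strictly along it on $[0,T]$. Moreover, $J=J_2$ on $Y$.
\item[(ii)] For $x\in Z$, the supremum defining $\Psi(x)$ is attained at a unique time $t^*(x)$, and
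\[
J(x,u^*,d)\le\Psi(x)\le J(x,u,d^*)\qquad\forall(u,d)\in\U\times\D .
\]
Equality on the left requires $d=d^*$ almost everywhere on $[0,t^*(x)]$.
\item[(iii)] The function $\Psi$ is $\CC^2$. As $\delta\to0$ it converges, in the uniform $\CC^2$ norm on $Z$, to a function $z+\psi(x_1,x_2,x_3,s)$ with
\[
\psi=O(\rho),\qquad\partial\psi/\partial x_i=O(\rho^2),\qquad\partial^2\psi/\partial x_3^2\le-\rho^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Along every integral curve,
\begin{equation}\label{eq:gdot}
\dot s=1+O(\delta),\qquad \frac{d}{dt}g=-\rho^{-3}\chi(s)+O(1).
\end{equation}
Thus $g$ increases while $s<-C\rho^3$ and decreases once $s>C\rho^3$. This gives (i). It also shows that, from $x\in Z$, the maximum of $g$ is attained, and only at times $\rho^2+O(\rho^3)$.

Let $x\in Z$ and $\tau\le2\rho^2$. In the model, the functional derivatives of $z(\tau)$ with respect to $u_1(t)$, $u_2(t)$ and $d(t)$, for $t\le\tau$, are
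\[
\rho+\int_t^\tau\big(s(u_2+2d)+2x_1\big),\qquad\rho+sx_1+2\int_t^\tau x_2,\qquad\rho+2sx_1-2\int_t^\tau x_3 .
\]
Each equals $\rho+O(\rho^2)$, whatever the inputs. For small $\delta$, the corresponding derivatives of $g(x(\tau))$ are therefore positive. Hence $g(x(\tau))$ is strictly increasing in each input on $[0,\tau]$.

Let $G(x,t)\triangleq g(x^{(x,u^*,d^*)}(t))$ on $Z\times[0,2\rho^2]$. This function is $\CC^2$. As $\delta\to0$, it converges in the $\CC^2$ norm to
\[
z-\rho^{-3}\Big(st+\frac{t^2}{2}\Big)+\int_0^t\Big((s+r)(x_1-r)+(x_1-r)^2+(x_2-r)^2-(x_3+r)^2-\rho\Big)dr .
\]
Thus $G_{tt}=-\rho^{-3}+O(1)<0$, and the maximizer $t^*(x)=\rho^2+O(\rho^3)$ is unique. Together with the strict monotonicity in the inputs, this proves (ii).

By the implicit function theorem, $t^*$ is $\CC^1$. At $t=t^*(x)$ we have $D\Psi=G_x$ and $D^2\Psi=G_{xx}-G_{xt}G_{tx}/G_{tt}$. These formulas give the convergence in (iii) and the first two estimates. They also give $\partial^2\psi/\partial x_3^2=-2t^*+O(\rho^3)\le-\rho^2$.
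\end{proof}

From now on, $P$ and the adjoint \eqref{eq:adj} refer to this $\Psi$ and this $T$. By the lemma, $V=\Psi$ on $Z$, and for $y\in Y$,
\begin{equation}\label{eq:reduction}
J(y,u\Join_Tu^*,d)\le P(u,d)\le J(y,u,d\Join_Td^*),\qquad V(y)=\min_u\max_dP(u,d).
\end{equation}

\subsection{Persistence of the Singular Arc}

In this subsection the inputs are restricted to $[0,T]$. Fix $y\in Y$, and let $\bar u$ be any minimizer in \eqref{eq:reduction}.

\begin{lemma}\label{lem:saddle}
For every $u$, the function $P(u,\cdot)$ is strictly concave. Let $\bar d$ be the maximizer of $P(\bar u,\cdot)$, let $\lambda$ be the adjoint of $(\bar u,\bar d)$, and set $\phi_i\triangleq\lambda f_i$. Then, almost everywhere on $[0,T]$,
\begin{equation}\label{eq:signs}
\bar u_1\phi_1=-|\phi_1|,\qquad\bar u_2\phi_2=-|\phi_2|,\qquad\bar d\,\phi_3=|\phi_3| .
\end{equation}
\end{lemma}

\begin{proof}
Let $d,d'\in\D$, $W(t)\triangleq\int_0^t(d'-d)$ and $H(\theta)\triangleq P(u,d+\theta(d'-d))$. In the model,
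\[
H''=-2\int_0^TW^2\,dt+\frac{\partial^2\psi}{\partial x_3^2}\,W(T)^2\le-\rho^2\big(\|W\|_{L^2}^2+W(T)^2\big).
\]
Only one input is varied, so formula \eqref{eq:second} of Lemma~\ref{lem:var} applies to every system in $\OO$. The coefficients of \eqref{eq:goh} and \eqref{eq:second} converge uniformly to those of the model as $\delta\to0$. Hence the linear map $W\mapsto\zeta$ converges in operator norm from $L^2$ to $\CC^0$. For small $\delta$, $H''$ therefore differs from its value in the model by at most $\frac12\rho^2(\|W\|_{L^2}^2+W(T)^2)$. This proves strict concavity.

By \eqref{eq:first}, maximality of $\bar d$ gives $\int_0^T\phi_3(d-\bar d)\le0$ for all $d$. This is the last relation in \eqref{eq:signs}.

For the other two we use Danskin's argument. Given $u$, let $u^\theta\triangleq\bar u+\theta(u-\bar u)$, and let $d^\theta$ maximize $P(u^\theta,\cdot)$. As $\theta\to0$, every weak-$*$ limit point of $d^\theta$ maximizes $P(\bar u,\cdot)$, so $d^\theta\to\bar d$. Moreover,
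\[
P(u^\theta,d^\theta)\ge P(\bar u,\bar d)\ge P(\bar u,d^\theta).
\]
We apply the mean value theorem and \eqref{eq:first} to the outer terms, divide by $\theta$ and let $\theta\to0$. The integral curves and adjoints converge uniformly, so $\int_0^T\sum_{i=1}^2\phi_i(u_i-\bar u_i)\ge0$. Since $u$ is arbitrary, the first two relations follow.
\end{proof}

The next proposition locates a singular arc without solving the perturbed problem. In particular, it needs no information on the junctions at the ends of the arc.

\begin{proposition}\label{prop:singular}
Almost everywhere on $I\triangleq[1/8,3/8]$, we have $|\bar u_1|\le1/2$ and $|\bar u_2|\le1/2$.
\end{proposition}

\begin{proof}
We write $o(1)$ for a quantity that tends to $0$ as $\rho\to0$ with $\delta\le\delta(\rho)$, uniformly in time, in $y\in Y$, in the inputs and in the system.

\emph{Step 1: the states $x_i$ and the functions $\phi_i$ are small.} Let $X_1,X_2,X_3$ be the primitives of $u_1,u_2,d$ that vanish at $0$. By Lemma~\ref{lem:final}(iii), up to a term independent of the inputs, $P(u,d)$ equals $E(u,d)+o(1)$, where
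\[
E(u,d)\triangleq\int_0^T\big((t-1)X_1(u_2+2d)+X_1^2+X_2^2-X_3^2\big)dt .
\]
We have $E(0,d)\le0$ for every $d$. With the $X_i$ now referring to $(\bar u,\bar d)$, optimality of $\bar d$ and of $\bar u$ gives
\[
\int_0^T\big(X_1^2+\tfrac34X_2^2\big)dt=E(\bar u,-\bar u_2/2)\le E(\bar u,\bar d)+o(1)\le o(1).
\]
Hence $X_1$ and $X_2$ are $o(1)$ in $L^2$. The same inequalities give $E(\bar u,\bar d)\ge-o(1)$, so $X_3$ is also $o(1)$ in $L^2$. The $X_i$ are $1$-Lipschitz, so they are $o(1)$ uniformly, and so are $x_1,x_2,x_3$.

Up to $o(1)$, the $z$-component of $\lambda$ is $1$ and its first three components are
\[
\int_t^T\big((r-1)(\bar u_2+2\bar d)+2X_1\big)dr,\qquad2\int_t^TX_2\,dr,\qquad-2\int_t^TX_3\,dr .
\]
These are $o(1)$, the first after an integration by parts. The $s$-component of $\lambda$ is bounded for fixed $\rho$. In the model, neither $f_1,f_2,f_3$ nor any bracket has an $s$-component, so this component contributes only $o(1)$ here and below. It follows that $\phi_1,\phi_2,\phi_3=o(1)$.

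\emph{Step 2: $\phi_1$ and $\phi_3$ vanish on an interval.} Let $B_{ij}\triangleq\lambda[f_i,f_j]$. Then
\begin{equation}\label{eq:phidot}
\begin{aligned}
\dot\phi_1&=B_{01}-\bar u_2B_{12}-\bar d\,B_{13},\\
\dot\phi_2&=B_{02}+\bar u_1B_{12}-\bar d\,B_{23},\\
\dot\phi_3&=B_{03}+\bar u_1B_{13}+\bar u_2B_{23}.
\end{aligned}
\end{equation}
In the model all brackets are multiples of $\partial/\partial z$, and
\begin{equation}\label{eq:table}
\begin{gathered}
B_{12}=s,\qquad B_{13}=2s,\qquad B_{23}=0,\\
B_{01}=-2x_1,\qquad B_{02}=x_1-2x_2,\qquad B_{03}=2x_1+2x_3 .
\end{gathered}
\end{equation}
The derivative $\dot B_{ij}=\lambda[f,[f_i,f_j]]$ involves only two derivatives of the fields. For a system in $\OO$, the relations \eqref{eq:table} therefore hold up to errors that are $o(1)$ together with their time derivatives.

On $[0,1/2]$ we have $s\le-1/2+o(1)$. By Step~1 and \eqref{eq:signs}, the product $Q\triangleq\phi_1\phi_3$ satisfies
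\begin{align*}
\dot Q&=|s|(\bar u_2+2\bar d)\phi_3-2|s|\bar u_1\phi_1+o(1)\big(|\phi_1|+|\phi_3|\big)\\
&\ge\tfrac14\big(|\phi_1|+|\phi_3|\big)\ge\tfrac12|Q|^{1/2}.
\end{align*}
Since $Q=o(1)$, Lemma~\ref{lem:vanish} in Appendix~\ref{app:ineq} gives $Q=0$ on $I'\triangleq[1/16,7/16]$. Then $\dot Q=0$ there, and the first inequality gives $\phi_1=\phi_3=0$ on $I'$.

\emph{Step 3: the controls are small.} Almost everywhere on $I'$, the equations $\dot\phi_1=\dot\phi_3=0$ give
\[
\bar d=\frac{B_{01}-\bar u_2B_{12}}{B_{13}}=-\frac{\bar u_2}{2}+o(1),\qquad
\bar u_1=-\frac{B_{03}+\bar u_2B_{23}}{B_{13}}=o(1).
\]
When the exact expressions are inserted in \eqref{eq:phidot}, the terms containing $\bar u_2$ cancel:
\[
\dot\phi_2=q\triangleq B_{02}-\frac{B_{12}B_{03}+B_{23}B_{01}}{B_{13}} .
\]
The function $q$ is Lipschitz. By \eqref{eq:table}, it equals $-2x_2-x_3$ up to an error that is $o(1)$ together with its derivative. Therefore
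\begin{equation}\label{eq:qdot}
q=o(1),\qquad\dot q=-2\bar u_2-\bar d+o(1)=-\tfrac32\bar u_2+o(1).
\end{equation}
By \eqref{eq:signs} and Young's inequality, $R\triangleq\phi_2q$ satisfies
\[
\dot R=q^2+\phi_2\dot q\ge q^2+|\phi_2|\ge|R|^{2/3}\qquad\text{on }I'.
\]
Since $R=o(1)$, Lemma~\ref{lem:vanish} gives $R=0$ on $I$. Hence $q=0$ on $I$, and \eqref{eq:qdot} yields $\bar u_2=o(1)$ there.
\end{proof}

\subsection{The Size of Certificates near the Barrier}

We recall the assumptions (H1)--(H5) of \cite{RLS}. The first four require $\CC^2$ data, a bound $|x^\top f|\le C(1+\|x\|^2)$, convex sets $f(x,\UU,\DD)$ and a piecewise $\CC^1$ hypersurface $\G_0$. The fifth requires a point of $\partial\RA$ and a control for which $J=0$ for every disturbance.

\begin{theorem}\label{th:main}
There exist $\rho,\delta>0$ such that every system in $\OO$ satisfies (A1)--(A2) and (H1)--(H5), and admits an open ball $\Omega\subset\G_-$, centered on the barrier, and constants $c,C>0$ with the following properties.
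\begin{enumerate}
\item[(i)] For every $y\in\Omega\setminus\RA$,
\[
\frac{c}{\dist(y,\RA)}\le\log\frac1{\beta(y)}\le\log\kappa(y)\le\frac{C}{\dist(y,\RA)} .
\]
\item[(ii)] For every $y\in\Omega\cap\partial\RA$ and any $k\ge1$ disturbances, there is one control for which all $k$ integral curves stay in $\G_-$ forever and lie, at time $T$, in $\RA$ at distance at least $c/\log(2k)$ from $\partial\RA$.
\item[(iii)] For every $y\in\Omega\cap\partial\RA$ there are a control $\bar u$ that respects the constraint for all disturbances, and a disturbance $\bar d$ for which $x^{(y,\bar u,\bar d)}$ meets $\G_0$ at a finite time $\bar t$. Every $d$ for which $x^{(y,\bar u,d)}$ meets $\G_0$ equals $\bar d$ almost everywhere on $[0,\bar t]$. Along $x^{(y,\bar u,\bar d)}$, the solution of the adjoint equation with $\lambda(\bar t)=Dg$ satisfies, almost everywhere on $[0,\bar t]$,
\[
\min_{u\in\UU}\max_{d\in\DD}\lambda f(x,u,d)=\max_{d\in\DD}\min_{u\in\UU}\lambda f(x,u,d)=\lambda f(x,\bar u,\bar d)=0 .
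\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\rho$ and then $\delta$ small. The fields are bounded, the system is affine and $\partial g/\partial z>0$. This gives (A1)--(A2) and (H1)--(H4). By \eqref{eq:gdot}, any point with $g=0$ and $s\ge1$ satisfies (H5).

As a function of $y\in Y$, $P(u,d)$ is Lipschitz uniformly in the inputs. Its derivative in the $z$-direction is $1$ in the model, hence at least $1/2$ for small $\delta$. By \eqref{eq:reduction}, $V$ is Lipschitz on $Y$ and increases with slope at least $1/2$ along each line parallel to the $z$-axis. Each such line therefore contains exactly one zero of $V$. This point belongs to $\partial\RA$, and to $\G_-$ because $g<V$ on $Y$.

Let $\Omega$ be a ball centered at such a point, so small that the closed ball of twice the radius lies in $Y\cap\G_-$. Then
\begin{equation}\label{eq:dist}
\tfrac12\dist(y,\RA)\le V(y)\le C\dist(y,\RA)\qquad\forall y\in\Omega\setminus\RA .
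\end{equation}
Since $V=V_2$ on $Y$, the upper bound in (i) follows from Theorem~\ref{th:upper}. The middle inequality is \eqref{eq:betakappa}.

We now apply Proposition~\ref{prop:loops}, with $K$ the closure of $\Omega$ and $\bar u$ a minimizer in \eqref{eq:reduction}. Condition (a) holds with $a=1/2$ by Proposition~\ref{prop:singular}. In the model, $\lambda[f_1,f_2]=s\le-5/8+\delta$ on $I$ for all inputs. Hence (b) holds with $\gamma=1/8$ for small $\delta$. With the constant $c_0$ given by the proposition, for every $y\in\Omega$, $N\ge N_0$ and $\mu$ there is a control $u$ such that
\begin{equation}\label{eq:gain}
J(y,u\Join_Tu^*,d)\le P(u,d)\le V(y)-c_0/N
\end{equation}
for all $d$ outside a set of $\mu$-measure at most $e^{-c_0N}$.

For $y\notin\RA$, take $N=\lfloor c_0/V(y)\rfloor$, which is at least $N_0$ after shrinking $\Omega$. Then $\beta(y)\le e^{-c_0N}$, and \eqref{eq:dist} completes the proof of (i).

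For (ii), we have $V(y)=0$. Let $\mu$ be uniform on the given disturbances, and let $N\ge N_0$ be the least integer with $e^{-c_0N}<1/k$. Then $N\le C\log(2k)$, and \eqref{eq:gain} holds for all $k$ disturbances. The curves thus stay in $\G_-$, and $\Psi(x(T))\le-c_0/N$. The points $x(T)$ are at distance at least $\rho^3/2$ from the complement of $Z$, and $V=\Psi$ is Lipschitz on $Z$. This proves (ii).

For (iii), extend the pair $(\bar u,\bar d)$ of Lemma~\ref{lem:saddle} by $(u^*,d^*)$, and set $\bar t\triangleq T+t^*(x(T))$. By \eqref{eq:reduction}, $J(y,\bar u,d)\le P(\bar u,d)\le0$ for every $d$. By Lemmas~\ref{lem:saddle} and~\ref{lem:final}(ii), both inequalities are equalities exactly when $d=\bar d$ almost everywhere on $[0,\bar t]$.

Since $D\Psi=G_x$, the adjoint with $\lambda(\bar t)=Dg$ agrees with \eqref{eq:adj} on $[0,T]$. On $[T,\bar t]$, the $\phi_i$ are the positive functional derivatives found in the proof of Lemma~\ref{lem:final}. Thus \eqref{eq:signs} holds on $[0,\bar t]$, which is the saddle-point property. The saddle value $\lambda f_0-|\phi_1|-|\phi_2|+|\phi_3|$ is Lipschitz in $t$. Since $\dot\phi_i=0$ almost everywhere on $\{\phi_i=0\}$, its derivative is
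\[
\lambda[f,f_0]+\bar u_1\dot\phi_1+\bar u_2\dot\phi_2+\bar d\,\dot\phi_3=\lambda[f,f]=0 .
\]
At time $\bar t$ the saddle value equals $G_t(x(T),t^*)=0$, which proves (iii).
\end{proof}

\begin{remark}
Part (ii) with $k=1$ contradicts \cite[Corollary~1]{RLS}. By part (iii), the adjoint equation and the Hamiltonian condition of \cite[Theorem~1]{RLS} nevertheless hold for these systems. A pointwise saddle point and a unique worst case thus give no bound on $\kappa$ better than the general one.
\end{remark}

\begin{remark}
By part (i), the states that are admissible against any given $k$ disturbances include all points of $\Omega$ within $c/\log(2k)$ of $\RA$. Consider also a method that optimizes over $\U$ and adds one disturbance per iteration, on the pattern of \cite{BF,ZFOK}. At a point of $\Omega$ at distance $\ee$ from $\RA$, its scenario problem stays feasible until it holds $\exp(c/\ee)$ disturbances, however they are selected.
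\end{remark}

\section{Back to the Introductory Example}\label{sec:example}

We treat \eqref{eq:ex1} together with a single-control system, which shows that Theorem~\ref{th:upper}(ii) is sharp:
\begin{equation}\label{eq:ex2}
\dot x=u-d,\qquad\dot s=1,\qquad\dot z=-\ell(x)-s,\qquad|u|\le1,\quad|d|\le2,
\end{equation}
where $\ell(x)\triangleq x^2/(1+x^2)$. The constraint is again $z\le0$. Both systems satisfy (A1)--(A2). We consider initial states $y=(x_0,s_0,z_0)$ with $|x_0|\le1/4$ and $-2\le s_0\le-1$, and set
\[
\ee\triangleq z_0+\frac{s_0^2}{2}\quad\text{for \eqref{eq:ex1}},\qquad
\ee\triangleq z_0+\frac{s_0^2}{2}-\int_0^{|x_0|}\ell(r)\,dr\quad\text{for \eqref{eq:ex2}}.
\]

\begin{proposition}\label{prop:examples}
Such a state belongs to $\RA$ if and only if $\ee\le0$. If $0<\ee\le1/16$, then $V(y)=V_2(y)=\ee$ and
\[
\frac18\Big\lfloor\frac{\ee^{-\nu}}{128}\Big\rfloor\le\log\frac1{\beta(y)}\le\log\kappa(y)\le C\ee^{-\nu},
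\]
with $\nu=1$ for \eqref{eq:ex1} and $\nu=1/2$ for \eqref{eq:ex2}.
\end{proposition}

\begin{proof}
Let $\eta=z+s^2/2$. For \eqref{eq:ex1}, we use controls that steer $x$ to $0$ at time $1/4$ and satisfy $u_2=-\sign x$ at all times. These are open-loop controls, because $d$ does not act on $x$. For \eqref{eq:ex2}, we use controls equal to $\sign x_0$ on $[0,1/4]$, so that $|x(t)|\ge|x_0|-t$ there. In both cases $\eta$ is nonincreasing and $\eta(1/4)\le\ee$, for every disturbance. If $\ee\le1/16$, then $\eta(0)\le1/8$. Hence $z\le0$ on $[0,1/2]$, and $z\le\eta(1/2)\le\ee$ afterwards.

Conversely, let any control be given. For \eqref{eq:ex1}, take $d=-u_2$. For \eqref{eq:ex2}, take $d=u+\sign x_0$ until time $|x_0|$ and $d=u$ afterwards. Then $z=\ee$ at the time $-s_0\le2$. This proves the claims on $\RA$ and $V$, and Theorem~\ref{th:upper} gives the upper bound.

For the lower bound, let $N\triangleq\lfloor\ee^{-\nu}/128\rfloor$, which we may assume positive. Divide $[1/4,1/2]$ into intervals $I_k$ of length $h=1/(4N)$. Let $\Lambda_k$ be the tent function on $I_k$ with slopes $\pm1$, so that $\int\Lambda_k=h^2/4$ and $\int\Lambda_k^2=h^3/12$. On $I_k$, let $u_1$, respectively $u$, equal $\sigma_k\dot\Lambda_k$, with independent uniform signs $\sigma_k$. Fix $d\in\D$.

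For \eqref{eq:ex1}, we have
\[
\eta(1/2)-\eta(1/4)=-\frac{Nh^2}{4}+\sum_k\sigma_k\int_{I_k}\Lambda_k(t)\,d(t)\,dt .
\]
By Hoeffding's inequality, the sum exceeds $Nh^2/8$ with probability at most $e^{-N/8}$. Otherwise $\eta$ drops by at least $1/(128N)\ge\ee$.

For \eqref{eq:ex2}, we have $x=\sigma_k\Lambda_k+r$ on $I_k$, where the function $r$ does not depend on $\sigma$. By the parallelogram identity, at least one value of $\sigma_k$ gives $\int_{I_k}x^2\ge h^3/12$. By Hoeffding's inequality, this occurs for at least $N/4$ indices, except with probability at most $e^{-N/8}$. On $[0,1/2]$ we have $|x|\le2$, so $\ell(x)\ge x^2/5$. Hence $\eta$ drops by at least $Nh^3/240\ge(128N)^{-2}\ge\ee$.

In both cases, each fixed $d$ causes a violation with probability at most $e^{-N/8}$. Integrating with respect to any $\mu$ gives $\beta(y)\le e^{-N/8}$.
\end{proof}

\begin{remark}\label{rem:feedback}
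Let the control be a non-anticipative function of the disturbance. The states above with $\ee>0$ remain non-admissible. Indeed, for a step $\tau>0$, define $d$ recursively on $[j\tau,(j+1)\tau)$ as $\sign x(j\tau)$ for \eqref{eq:ex1} and as $2\sign x(j\tau)$ for \eqref{eq:ex2}. In the first case $\dot\eta\ge-2\tau$. In the second, $|x(t)|\le\max(|x_0|-t,3\tau)$. For small $\tau$, we thus have $z>0$ when $s=0$.

The barrier in this region is therefore the same with and without feedback. Open-loop controls are particular strategies, so a family of disturbances that defeats all strategies is a certificate. The lower bounds of Proposition~\ref{prop:examples} hence apply to the number of leaves of any scenario tree that detects the non-admissibility of $y$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined how far the set of disturbances can be reduced when the barrier of an input-affine system is to be located. For a violation $\ee$ on a fixed horizon, the worst-case size of a certificate is $\exp(\Theta(1/\ee))$, and it is $\exp(\Theta(1/\sqrt\ee))$ for commuting control fields. The first order occurs on an open set of systems, at points where the Hamiltonian saddle-point condition of \cite{RLS} holds.

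Two questions remain open. We have attained the second order by one example, and do not know whether it occurs on an open set of single-control systems. Likewise, our lower bounds for the feedback barrier concern the two explicit examples, and we have not proved that they persist under perturbation.

\appendix

\section{First and Second Variations}\label{app:var}

We record Goh's transformation in the form used above. Let $v$, with values in $\R^{m+w}$, be the difference of two admissible input pairs, and let $W(t)\triangleq\int_0^tv$. For $\theta\in[0,1]$, let $x^\theta$ be the integral curve from $y$ with the input $(u,d)+\theta v$ on the segment between them. Set $\xi\triangleq\partial x^\theta/\partial\theta$, and $A\triangleq\partial f/\partial x$ along this curve. Given $\tau\le T$ and a $\CC^2$ function $\Psi$, let $H(\theta)\triangleq\Psi(x^\theta(\tau))$. Let $\lambda$ solve $\dot\lambda=-\lambda A$ with $\lambda(\tau)=D\Psi(x^\theta(\tau))$.

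\begin{lemma}\label{lem:var}
Under (A1)--(A2), we have
\begin{equation}\label{eq:first}
H'(\theta)=\int_0^\tau\sum_iv_i\,\lambda f_i\,dt,
\end{equation}
and $\xi=\zeta+\sum_iW_if_i$, where
\begin{equation}\label{eq:goh}
\dot\zeta=A\zeta+\sum_iW_i[f_i,f],\qquad\zeta(0)=0 .
\end{equation}
In particular, $\|\xi\|$ and $|H'|$ are at most $C\|v\|_*$. Suppose in addition that the fields $f_i$ with $v_i\not\equiv0$ commute. With $\alpha_i\triangleq\lambda Df_i$ and $\gamma_{ij}\triangleq\alpha_if_j$, we then have
\begin{equation}\label{eq:second}
\begin{split}
H''(\theta)={}&\Big[D^2\Psi(\xi,\xi)+2\sum_iW_i\alpha_i\zeta+\sum_{i,j}\gamma_{ij}W_iW_j\Big]_{t=\tau}\\
&+\int_0^\tau\Big(\lambda\frac{\partial^2f}{\partial x^2}(\xi,\xi)-2\sum_iW_i(\dot\alpha_i\zeta+\alpha_i\dot\zeta)-\sum_{i,j}\dot\gamma_{ij}W_iW_j\Big)dt .
\end{split}
\end{equation}
The bracket and the integrand are quadratic forms in $(W,\zeta)$. Their coefficients are polynomials in the inputs, in $\lambda$, and in the derivatives of order at most two of the fields and of $\Psi$. In particular, $|H''|\le C\|v\|_*^2$. The constants are uniform in $\tau\le T$, in $\theta$, in the inputs and for $y$ in a compact set.
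\end{lemma}

\begin{proof}
The variational equation $\dot\xi=A\xi+\sum_iv_if_i$ gives \eqref{eq:first} and \eqref{eq:goh}. By (A1), the integral curves stay in a compact set, so Gronwall's lemma gives $\|\zeta\|\le C\|v\|_*$. Differentiating once more in $\theta$, we obtain
\[
H''=D^2\Psi(\xi,\xi)\big|_{t=\tau}+\int_0^\tau\Big(\lambda\frac{\partial^2f}{\partial x^2}(\xi,\xi)+2\sum_iv_i\alpha_i\xi\Big)dt .
\]
For commuting fields we have $\gamma_{ij}=\gamma_{ji}$, and hence
\[
2\sum_iv_i\alpha_i\xi=2\sum_i\dot W_i\,\alpha_i\zeta+\sum_{i,j}\gamma_{ij}\,\frac{d}{dt}(W_iW_j).
\]
An integration by parts gives \eqref{eq:second}. The remaining claims follow by substituting \eqref{eq:goh}, $\dot x=f$ and $\dot\lambda=-\lambda A$.
\end{proof}

\section{A Differential Inequality}\label{app:ineq}

\begin{lemma}\label{lem:vanish}
Let $Q$ be absolutely continuous on $[t_0,t_1]$, with $\dot Q\ge c|Q|^\nu$ almost everywhere, where $c>0$ and $0<\nu<1$. Then $Q=0$ on $[t_0+\Delta,t_1-\Delta]$, where
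\[
\Delta\triangleq\frac{\max|Q|^{1-\nu}}{c(1-\nu)} .
\]
\end{lemma}

\begin{proof}
If $Q(t)>0$, then $Q$ stays positive after $t$, and $Q^{1-\nu}$ grows at rate at least $c(1-\nu)$. Hence $t_1-t<\Delta$. If $Q(t)<0$, the same argument in reversed time gives $t-t_0<\Delta$.
\end{proof}

\end{document}
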